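# A Short Proof of Double Robustness for Bregman Distance Balancing Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treatment effects in observational studies are often estimated with weights that exactly balance the covariates. Josey, Juarez-Colunga, Yang and Ghosh showed that two such estimators, both obtained by minimizing a Bregman distance, are doubly robust and locally efficient. Their argument expands a system of estimating equations and simplifies the resulting sandwich variance. We give one short proof of both theorems. A concavity inequality shows that all of the fitted weights are simultaneously within a factor $1+o_p(1)$ of their population values. Double robustness then follows from the law of large numbers, and efficiency from Chebyshev's inequality and the central limit theorem. Of the regularity conditions invoked in the original proof, we keep only that the balance equations have mean zero and finite variance at some parameter value. Counterexamples show that this requirement cannot be dropped.

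## 1 Introduction

When treatment is not randomized, a comparison of treated and control subjects must account for differences in their covariates. Weighting by the inverse of the propensity score (Rosenbaum and Rubin, 1983) removes these differences in expectation. Balancing weights remove them exactly, in the observed sample, for a chosen list of covariate functions. Examples include entropy balancing (Hainmueller, 2012), inverse probability tilting (Graham et al., 2012), the covariate balance propensity score (CBPS) of Imai and Ratkovic (2014), and the tailored loss functions of Zhao (2019).

Josey et al. (2019) derive CBPS, and an exactly balancing version of the improved CBPS (iCBPS) of Fan et al. (2023), by minimizing a shifted relative entropy. Their main results, Theorems 1 and 2, concern the resulting estimators of the average treatment effect. Each estimator is consistent if either a logit treatment model or a linear outcome model is correct, and attains the variance bound of Hahn (1998) if both are.

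Their proof follows Zhao and Percival (2017). The outcome model is handled by identifying the estimator with an augmented weighting estimator, an identity studied further by Słoczyński et al. (2023). The other claims use M-estimation, as do the parametric results of Graham et al. (2012) and Fan et al. (2023). That route requires consistency of the dual solution, uniform convergence of a Jacobian, a joint linearization, and the simplification of a sandwich matrix.

The closest approach to ours separates the estimation error into imbalance and noise, and studies the noise given the covariates and treatments (Athey et al., 2018; Ben-Michael et al., 2021, equation 7; Wager, 2024). This avoids the sandwich matrix, but the fitted weights must still be controlled. Proposition 4.1 of Ben-Michael et al. (2021) takes such control as a hypothesis. Chan et al. (2016) and Wang and Zubizarreta (2020) establish it under sieve conditions, and Han and Ding (2026) treat the least squares weights, which have a closed form.

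Our goal is a complete proof that rests on a single estimate: the largest *relative* error among the fitted weights tends to zero. A relative error can be factored out of any weighted sum, so nothing else about the weights is needed. The tools are not new. Pairing a root-$n$ multiplier with an $o_p(\sqrt n)$ sample maximum is due to Owen (1990) in empirical likelihood. Confining a concave maximizer to a small ball is used by Hjort and Pollard (1993) and Newey and Smith (2004). The error decomposition is the one cited above. Our contribution is to combine these so that they replace M-estimation theory in all three parts of both theorems.

One hypothesis needs comment. The printed theorems of Josey et al. (2019) ask only for first moments of the balance functions, while their proofs also appeal to the standard regularity assumptions of Tsiatis (2006). We state the portion of those assumptions that we use as Assumption 5. We also show that all three conclusions are false under the printed hypotheses alone.

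Section 2 fixes the notation. Section 3 defines the weights and states the relative error bound. Section 4 states the theorems and examines Assumption 5, and Section 5 is a discussion. The proofs are in the appendix, where Sections A.1 and A.2 contain the whole proof of the two theorems.

## 2 Background and Preliminaries

### 2.1 Notation and Definitions

The units $i=1,\dots,n$ are independent copies of $(X,Z,Y(0),Y(1))$. Here $X$ is a covariate vector, $Z\in\{0,1\}$ is the treatment, and $Y=Y(Z)$ is the observed outcome. Put $S=2Z-1$. Unmarked sums and maxima run over the $n$ units, and $|\cdot|$ is the Euclidean norm.

The balance functions form a vector $c=c(X)\in\mathbb R^m$ with $\mathbb E|c|<\infty$. As in Josey et al. (2019), the first coordinate of $c$ equals one. The coordinates are also linearly independent, meaning that $c^Th=0$ almost surely only if $h=0$.

### 2.2 Potential Outcomes Model

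Write $\pi(X)=\Pr(Z=1\mid X)$ and $\mu_z(X)=\mathbb E[Y(z)\mid X]$. The conditional effect is $\tau(X)=\mu_1(X)-\mu_0(X)$, and the average treatment effect (ATE) is $\tau_{\rm ATE}=\mathbb E[\tau(X)]$.

**Assumption 1 (Strong Ignorability):** $(Y(0),Y(1))$ is independent of $Z$ given $X$.

**Assumption 2 (Positivity):** $0<\pi(X)<1$.

The next two assumptions are used only where they are named.

**Assumption 3 (Constant Conditional ATE):** $\tau(X)$ is constant.

**Assumption 4 (Linear Conditional ATE):** $\tau(X)=c^T\alpha$ for some $\alpha\in\mathbb R^m$.

### 2.3 Horvitz-Thompson Estimator

Weights $\hat p_1,\dots,\hat p_n$ give the estimator

$$
\hat\tau=\frac{\sum\hat p_iS_iY_i}{\sum\hat p_iZ_i}. \tag{1}
$$

Let $w=Z/\pi(X)+(1-Z)/[1-\pi(X)]$ be the inverse probability weight. Under Assumptions 1 and 2, conditioning on $(X,Y(0),Y(1))$ shows that every integrable function $V$ of these variables satisfies

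$$
\mathbb E[wZV]=\mathbb E[w(1-Z)V]=\mathbb E[V]. \tag{2}
$$

## 3 Bregman Distance Weights

### 3.1 Constrained Optimization and Duality

The two methods differ only in the choice of two vectors:

$$
\text{CBPS:}\quad a=Sc,\quad b=0;\qquad\qquad
\text{iCBPS:}\quad a=\begin{pmatrix}Sc\\ Zc\end{pmatrix},\quad b=\begin{pmatrix}0\\ c\end{pmatrix}.
$$

By positivity, a function of $X$ that vanishes almost surely in one treatment group vanishes almost surely. Applying this to each group shows that the coordinates of $a$ are linearly independent. Also, (2) gives $\mathbb E[wa]=\mathbb E[b]$.

Let $\phi(p)=(p-1)\log(p-1)-p+2$ be the shifted relative entropy. The primal problem is to minimize $\sum\phi(p_i)$ over $p_i\ge1$ subject to $\sum p_ia_i=\sum b_i$. The weights are defined through its dual:

$$
Q(\lambda)=\sum\left[(a_i-b_i)^T\lambda-e^{-a_i^T\lambda}\right],\qquad
\hat\lambda=\arg\max_\lambda Q(\lambda),\qquad
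\hat p_i=1+e^{-a_i^T\hat\lambda}. \tag{3}
$$

The equation $\nabla Q(\hat\lambda)=0$ is the balance condition

$$
\sum\hat p_ia_i=\sum b_i. \tag{4}
$$

Since $\phi'(\hat p_i)=-a_i^T\hat\lambda$, the tangent line inequality for $\phi$ shows that these weights solve the primal problem. If $Q$ does not have a unique maximizer, we set every $\hat p_i=2$. No result below depends on this convention.

### 3.2 Relative Error of the Weights

**Assumption 5 (Regularity):** There is a $\lambda^*$ such that $p^*=1+e^{-a^T\lambda^*}$ satisfies

$$
\mathbb E[p^*a-b]=0\qquad\text{and}\qquad\mathbb E|p^*a-b|^2<\infty.
$$

When $\operatorname{logit}\pi(X)=c^T\gamma$, we take $\lambda^*$ to be the true coefficient, namely $\gamma$ for CBPS and $(\gamma^T,0^T)^T$ for iCBPS. Then $p^*=w$, and the first requirement holds automatically.

For both methods, the second requirement is equivalent to $\mathbb E[(p^*)^2|c|^2]<\infty$. If the logit model is correct and $\pi(X)$ is bounded away from zero and one, Assumption 5 therefore says only that $\mathbb E|c|^2<\infty$.

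**Lemma 1:** *Under Assumptions 2 and 5, $Q$ has a unique maximizer with probability tending to one, and*

$$
\delta_n\equiv\max_i\left|\frac{\hat p_i}{p_i^*}-1\right|\to_p0.
$$

## 4 Double Robustness of Covariate Balance Methods

### 4.1 Covariate Balance Propensity Scores

The following is Theorem 1 of Josey et al. (2019), with the regularity assumption written out.

**Theorem 1:** *Suppose Assumptions 1, 2 and 5 hold and $Y(0)$ and $Y(1)$ have finite variances. Let $\hat\tau$ be the estimator (1) with the CBPS weights (3).*

1. *If $\operatorname{logit}\pi(X)=c^T\gamma$ for some $\gamma$, then $\hat\tau\to_p\tau_{\rm ATE}$.*
2. *If Assumption 3 holds and $\mu_0(X)=c^T\beta$ for some $\beta$, then $\hat\tau\to_p\tau_{\rm ATE}$.*
3. *If conditions 1 and 2 both hold, then $\sqrt n(\hat\tau-\tau_{\rm ATE})\to_d\mathcal N(0,\Sigma)$, where*

$$
\Sigma=\mathbb E\left\{\frac{\mathbb V[Y(1)\mid X]}{\pi(X)}+\frac{\mathbb V[Y(0)\mid X]}{1-\pi(X)}\right\}.
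$$

Part 3 presupposes that $\Sigma$ is finite. This is automatic when $\pi(X)$ is bounded away from zero and one.

### 4.2 Improved Covariate Balance Propensity Scores

The additional constraints of iCBPS allow the effect to vary with the covariates. The next result is Theorem 2 of Josey et al. (2019).

**Theorem 2:** *Theorem 1 holds for the iCBPS weights with Assumption 4 in place of Assumption 3, and with limiting variance $\Sigma+\mathbb E\{[\tau(X)-\tau_{\rm ATE}]^2\}$ in part 3.*

### 4.3 Role of the Regularity Assumption

Assumption 5 says that the estimating function for $\lambda$ has mean zero and finite variance. These requirements belong to the definition of an M-estimator in Section 3.2 of Tsiatis (2006), so they are among the conditions that the original proof invokes for parts 1 and 3. For part 2, the original proof appeals to the double robustness of augmented weighting. This also needs control of the fitted weights, which is usually obtained by imposing the same conditions at a pseudo-true parameter.

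For bounded or Gaussian balance functions, including those in the simulations of Josey et al. (2019), Assumption 5 adds nothing to the printed hypotheses.

**Proposition 1:** *Under Assumption 2, if $\mathbb E e^{s|c|}<\infty$ for every $s>0$, then Assumption 5 holds for both methods, whether or not the logit model is correct.*

In general the assumption cannot be removed.

**Proposition 2:** *There are distributions satisfying Assumptions 1 and 2, with finite outcome variances, that have the following properties.*

*(a) Conditions 1 and 2 hold, $\pi\equiv1/2$, and $\mathbb E|c|<\infty$, but neither the CBPS nor the iCBPS estimator is consistent.*

*(b) Condition 2 of Theorem 1 holds, $1/4\le\pi\le3/4$, and $\mathbb E|c|^4<\infty$, but the CBPS estimator is not consistent.*

In (a), the population balance equation is solved by $\lambda^*=0$ and only the finite variance is missing, yet all three conclusions of both theorems fail. Example (b) shows that finite second moments of $c$ cannot replace Assumption 5 in part 2.

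## 5 Discussion

The proof uses one scalar inequality for the exponential function, Chebyshev's inequality, and the classical limit theorems for independent observations. It needs no uniform law of large numbers, asymptotic expansion of $\hat\lambda$, inverse Jacobian, or auxiliary outcome regression. The efficient variance appears directly as the variance of a sum of two uncorrelated terms. The inequality that controls the weights also proves that they exist, so feasibility of the primal problem need not be assumed.

The argument treats a fixed number of balance functions and independent units, as the original theorems do. We do not claim that Assumption 5 is the weakest sufficient condition. The counterexamples have unbounded conditional outcome variances, and stronger conditions on the outcomes may permit weaker ones on the covariates.

## A Technical Proofs

### A.1 Proof of Lemma 1

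Let $G=\sum(p_i^*a_i-b_i)$ and $M=\max|a_i|$, and let $\kappa$ be the smallest eigenvalue of $\sum(p_i^*-1)a_ia_i^T$. Since $p^*>1$, Assumption 5 makes $|a|^2$ and $(p^*-1)|a|^2$ integrable. We have three estimates:

- $|G|=O_p(\sqrt n)$, by Chebyshev's inequality.
- $M=o_p(\sqrt n)$, since $n\Pr(|a|^2>\eta n)\to0$ for every $\eta>0$.
- $\kappa/n$ has a positive limit in probability, by the law of large numbers and the linear independence of the coordinates of $a$.

Hence, for any fixed $\eta\in(0,1]$, the event $3M|G|<\eta\kappa$ has probability tending to one.

On this event, take any $h$ with $|h|=\eta/M$ and put $t_i=a_i^Th$, so that $|t_i|\le1$. Because $e^{-t}-1+t\ge t^2/3$ for $|t|\le1$,

$$
Q(\lambda^*+h)-Q(\lambda^*)=G^Th-\sum(p_i^*-1)\left(e^{-t_i}-1+t_i\right)\le|G||h|-\frac{\kappa|h|^2}{3}<0.
$$

Thus $Q$ has a local maximum inside the ball of radius $\eta/M$ about $\lambda^*$. Since $\kappa>0$, the $a_i$ span the space and $Q$ is strictly concave. This local maximum is therefore the unique maximizer $\hat\lambda$.

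It follows that $|a_i^T(\hat\lambda-\lambda^*)|\le\eta$, and so $e^{-\eta}\le\hat p_i/p_i^*\le e^{\eta}$, for every $i$. As $\eta$ was arbitrary, $\delta_n\to_p0$. ∎

### A.2 Proof of Theorems 1 and 2

Let $V$ be a square-integrable function of $(X,Z,Y)$. Since $p^*$ is square-integrable, $p^*V$ is integrable. We have $|\sum(\hat p_i-p_i^*)V_i|\le\delta_n\sum p_i^*|V_i|$, so Lemma 1 and the law of large numbers give $n^{-1}\sum\hat p_iV_i\to_p\mathbb E[p^*V]$. Applying this to $Z$ and to $U=SY-Z\tau_{\rm ATE}$ yields

$$
\hat\tau-\tau_{\rm ATE}=\frac{n^{-1}\sum\hat p_iU_i}{n^{-1}\sum\hat p_iZ_i}\to_p\frac{\mathbb E[p^*U]}{\mathbb E[p^*Z]}. \tag{5}
$$

The last denominator is positive. For consistency it is enough to show that $\mathbb E[p^*U]=0$.

*Part 1.* Here $p^*=w$, so (2) gives $\mathbb E[p^*U]=\mathbb E[Y(1)]-\mathbb E[Y(0)]-\tau_{\rm ATE}=0$.

*Part 2.* Let $\varepsilon=Y-\mu_Z(X)$ and $\Delta=\tau(X)-\tau_{\rm ATE}$. Then $\mathbb E[\varepsilon\mid X,Z]=0$ by Assumption 1, $\mathbb E[\Delta]=0$, and $U=S\varepsilon+Sc^T\beta+Z\Delta$.

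For CBPS we have $\Delta=0$, and we set $\theta=\beta$. For iCBPS the intercept lets us write $\Delta=c^T\alpha'$, and we set $\theta=(\beta^T,\alpha'^T)^T$. In both cases

$$
U=S\varepsilon+a^T\theta\qquad\text{and}\qquad b^T\theta=\Delta. \tag{6}
$$

Since $p^*$ is a function of $(X,Z)$, Assumption 5 gives $\mathbb E[p^*U]=\mathbb E[p^*a]^T\theta=\mathbb E[b]^T\theta=0$.

*Part 3.* By (4) and (6), with probability tending to one,

$$
\frac1{\sqrt n}\sum\hat p_iU_i=\frac1{\sqrt n}\sum\left(p_i^*S_i\varepsilon_i+\Delta_i\right)+R_n,
\qquad R_n=\frac1{\sqrt n}\sum(\hat p_i-p_i^*)S_i\varepsilon_i. \tag{7}
$$

Put $\sigma^2=\mathbb E[\varepsilon^2\mid X,Z]$. Since $p^*=w$, we have $\mathbb E[(p^*)^2\sigma^2]=\Sigma$. Given $\mathcal D=(X_i,Z_i)_{i\le n}$, the weights are fixed and the $\varepsilon_i$ are independent with mean zero. Therefore

$$
\mathbb E[R_n^2\mid\mathcal D]=\frac1n\sum(\hat p_i-p_i^*)^2\sigma_i^2\le\delta_n^2\cdot\frac1n\sum(p_i^*)^2\sigma_i^2\to_p0.
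$$

For every $\eta>0$, Chebyshev's inequality now gives $\Pr(|R_n|>\eta)\le\mathbb E\min\{1,\eta^{-2}\mathbb E[R_n^2\mid\mathcal D]\}\to0$.

The terms $p_i^*S_i\varepsilon_i+\Delta_i$ in (7) are independent and identically distributed with mean zero. Their variance is $\Sigma+\mathbb E[\Delta^2]$, because the cross term has mean zero given $(X,Z)$. The sample denominator in (5) tends to $\mathbb E[wZ]=1$. By the central limit theorem and Slutsky's lemma,

$$
\sqrt n(\hat\tau-\tau_{\rm ATE})\to_d\mathcal N\left(0,\Sigma+\mathbb E[\Delta^2]\right).
$$

This is the claim of Theorem 2, and with $\Delta=0$ it is the claim of Theorem 1. ∎

### A.3 Proof of Proposition 1

The exponential moments give the finite variance at every $\lambda$. They also make the concave function $q(\lambda)=\mathbb E[Q(\lambda)]/n$ finite and differentiable under the expectation. It remains to find a zero of $\nabla q$. Since $\mathbb E[b]=\mathbb E[wa]$,

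$$
q(\lambda)=-\mathbb E\left[(w-1)a^T\lambda+e^{-a^T\lambda}\right].
$$

Fix $h\ne0$ and let $s\to\infty$. If $\Pr(a^Th<0)>0$, the exponential term forces $q(sh)\to-\infty$. Otherwise $a^Th$ is nonnegative and not almost surely zero, and the linear term forces the same limit. The closed convex set $\{q\ge q(0)\}$ thus contains no ray from the origin, so it is compact. Hence $q$ attains a maximum, where its gradient vanishes. ∎

### A.4 Proof of Proposition 2

*A comparison bound.* Suppose that the $a_i$ span the space and that some weights $\tilde p_i>1$ satisfy the balance constraints, with $D=\sum\phi(\tilde p_i)$. Then

$$
Q(\lambda)=-\sum\left[(\tilde p_i-1)a_i^T\lambda+e^{-a_i^T\lambda}\right]
$$

is strictly concave and tends to $-\infty$ as $|\lambda|\to\infty$. So $\hat\lambda$ exists and is unique, and $\sum\phi(\hat p_i)\le D$.

The inequality $r\log r-r+1\ge(\sqrt r-1)^2$ implies $|p-2|\le\phi(p)+2\sqrt{\phi(p)}$. By the Cauchy–Schwarz inequality,

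$$
\sum|\hat p_i-2|\le D+2\sqrt{nD}. \tag{8}
$$

*Common setup.* Let $t_1=2$ and $t_{k+1}=2^{t_k}$. In both examples $X$ is scalar, $c=(1,X)^T$, and $\Pr(X=t_k^2)=t_k^{-10}$ for every $k$.

Let $Y(0)=Y(1)=g(X)\xi$, where $\xi$ is standard normal and independent of $(X,Z)$, $g(t_k^2)=t_k^4$, and $g=1$ elsewhere. Then $\mu_0=\mu_1=0$ and $\mathbb E[Y^2]\le1+\sum_kt_k^{-2}<\infty$.

We take $t=t_k$, $n=t^{10}$ and $B=t_{k-1}^9=(\log_2t)^9$, and let $k\to\infty$. Suppose a unit $u$ has $X_u=t^2$. Balance of the intercept gives $\sum\hat p_iZ_i=\frac12\sum\hat p_i$. Given the covariates and treatments, $\hat\tau$ is then a centered normal variable with standard deviation at least

$$
\frac{2\hat p_ut^4}{\sum\hat p_i}. \tag{9}
$$

It suffices to show that (9) tends to infinity on events whose probabilities are bounded away from zero.

*Part (a).* Add atoms $\Pr(X=t_k^9)=t_k^{-10}$, divide the remaining mass equally between $0$ and $1$, and set $\pi\equiv1/2$. Then $\mathbb E[X]<\infty$.

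With probability tending to $e^{-2}/4$, the sample consists of one control $u$ with $X_u=t^2$, one treated unit $v$ with $X_v=t^9$, and a set $I$ of units with $X_i\le B$. Given this event, Chebyshev's inequality shows that the following hold with probability tending to one:

- $|\sum_{i\in I}S_ic_i|\le t^6$.
- Each of the four cells $(X,Z)\in\{0,1\}^2$ contains at least $n/10$ units. In particular, the $a_i$ span the space.

Assign weight $t^7$ to $u$, weight $1+t^{-3}$ to $v$, and weight $2$ to the units in $I$. In each treatment group, the weighted total of $c$ differs from $\sum c_i$ by $O(t^7)$. Since $(1,0)^T$ and $(1,1)^T$ form a basis, these differences can be removed by shifting the weights in the four cells by $O(t^{-3})$.

The resulting weights satisfy the constraints of both methods. Since $\phi(2+x)=O(x^2)$ near zero, they have $D=O(t^7\log t)$. For either method, (8) then gives $\sum|\hat p_i-2|=o(t^9/B)$, and in particular $\sum\hat p_i\sim2n$. Balance of $X$ gives

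$$
\hat p_ut^2=\hat p_vt^9+\sum_{i\in I}\hat p_iS_iX_i\ge t^9-2t^6-B\sum|\hat p_i-2|=(1-o(1))t^9.
$$

Thus (9) is at least $(1-o(1))t$.

*Part (b).* Omit the atoms $t_k^9$, and give the points $0$ and $1$ equal shares $\omega$ of the remaining mass. Set $\pi(0)=1/4$, $\pi(1)=3/4$, and $\pi=1/2$ elsewhere. Then $\mathbb E[X^4]<\infty$.

With probability tending to $e^{-1}/2$, the sample consists of one control $u$ with $X_u=t^2$ and a set $I$ of units with $X_i\le B$. Given this event, with probability tending to one, the four cells again contain at least $n/10$ units each, and

$$
\Big|\sum_{i\in I}S_i\Big|\le t^6,\qquad \sum_{i\in I}S_iX_i=(\omega/2+o(1))n.
$$

Assign weight $2$ to the units in $I$ and weight $2t^{-2}\sum_{i\in I}S_iX_i\sim\omega t^8$ to $u$. This balances $X$. Shifting the weights of the treated units with $X=0$ by $O(t^{-2})$ then balances the intercept.

These weights have $D=O(t^8\log t)$, so (8) gives $\sum|\hat p_i-2|=o(n/B)$. Hence $\sum\hat p_i\sim2n$ and $\hat p_ut^2=\sum_{i\in I}\hat p_iS_iX_i\sim\omega n$. Thus (9) is asymptotic to $\omega t^2$. ∎
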